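\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathrm{Prob}}

\title{A Short Proof of the Error Bound for Kullback--Leibler Divergence Estimation with an RKHS Discriminator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kullback--Leibler (KL) divergence can be estimated by training a discriminator and averaging it over the training sample. For a discriminator in a Reproducing Kernel Hilbert Space (RKHS), Ghimire, Gyawali and Wang bounded the probability that this average is far from its population value. Their argument rests on an entropy estimate for Sobolev balls. We give a self-contained proof from one scalar inequality, one Gaussian integral and Markov's inequality. It needs no covering numbers, martingales or other concentration theorems. When the assumed bound $M$ on the discriminator holds on the whole RKHS ball, as in the original argument, the proof removes the complexity term altogether. When it holds only for the selected discriminator, the same integral yields the stated complexity exponent.
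\end{abstract}

\section{Introduction}

Discriminator based estimators of KL divergence use the data twice: once to choose a function, and again to average it. A concentration inequality for a fixed function therefore does not control their fluctuation. Ghimire, Gyawali and Wang \cite{ggw} addressed this by placing the discriminator in an RKHS. Their main result, \cite[Theorem 2]{ggw}, bounds the probability of an error larger than $\epsilon$ from $m$ samples by $2\exp(-m\epsilon^2/4M^2)$ times a complexity factor that does not depend on $m$.

Their proof covers the hypothesis space by small balls, applies Hoeffding's inequality at each center and takes a union bound. The hard step is counting the balls. This count is imported from Cucker and Smale \cite{cs}, who rely in turn on the entropy theory of Sobolev embeddings.

In this paper, we replace the cover by an integral that can be evaluated exactly. We start from an exponential inequality whose exponent is \emph{quadratic} in the discriminator. The Gaussian integral of such an exponential equals its peak value times a determinant factor. A bound on the average over discriminators is thus already a bound for all of them at once. Estimating the determinant by its diagonal finishes the proof.

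\section{Related Works}

The covering argument of \cite{ggw} is used again by Ghimire, Masoomi and Dy \cite{gmd}. The calculation in the appendix of \cite{ggw} ends with $8M^2$ in the exponent, while the theorem states $4M^2$. We prove the stated constant.

The usual short route to deviation bounds on an RKHS ball combines McDiarmid's inequality with a second moment estimate \cite{bm,gretton}. Martingale inequalities in Hilbert space \cite{pinelis} and regret inequalities \cite{rs} serve the same purpose. The McDiarmid route also gives part (a) of our Theorem \ref{main}, so that inequality is not new. Its complexity term, however, is quadratic in the radius $R$ of the ball, whereas the theorem has the smaller power $R^{2n/h}$. To reach that power for general $M$, one would add a localization argument \cite{bbm} and eigenvalue estimates. Our proof handles both cases with one computation and does not need McDiarmid's inequality.

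The ingredients of that computation are known. The scalar inequality is due to Delyon \cite{delyon}. Integrating an exponential inequality against a Gaussian is the method of mixtures \cite{robbins,dkl,aps}, and Catoni and Giulini \cite{cg} use Gaussian perturbations to obtain uniformity over directions. The closest statement we know is in Chugg and Ramdas \cite[Section 2 and Theorem 3.1]{cr}, whose determinant bound covers Delyon's variance term for centered vectors. Our Lemma \ref{mixture} is an uncentered variant. Log-determinant bounds from decaying expansions are familiar in Gaussian process learning \cite{skf,skks}, and Lemma \ref{features} uses the argument of Aronszajn's inclusion theorem \cite{aronszajn}. Our contribution is to assemble these ideas into a direct proof of the theorem of \cite{ggw}. None of these results is assumed in the proof.

\section{Preliminaries}

\textbf{Reproducing Kernel Hilbert Space:}
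Let $\X\subset\mathbb{R}^n$ be compact. Let $K\neq0$ be a fixed $\mathcal{C}^\infty$ Mercer kernel, that is, a positive semidefinite kernel on $\X$ that extends to a smooth function on $\mathbb{R}^n\times\mathbb{R}^n$. Its RKHS $\HK$ is separable, and $f(x)=\langle f,K(\cdot,x)\rangle$ for $f\in\HK$. Put $S_K=\sup_{x,t}K(x,t)=\sup_xK(x,x)$. By Cauchy--Schwarz and Parseval, the ball $B_R$ of radius $R$ and any orthonormal basis $(\psi_j)$ of $\HK$ satisfy
\begin{align}
\label{rkhs}
\sup_{f\in B_R}\|f\|_\infty=R\sqrt{S_K},\qquad \sum_j\psi_j(x)^2=K(x,x)\le S_K .
\end{align}
The bound of \cite{ggw} also contains the norm of an operator $L_s$, the integral operator of $K$ viewed as a map from $\mathcal{L}_2(d\rho)$ into a Sobolev space. Our proof uses only that $\|L_s\|$ is a positive number attached to the kernel.

\medskip\noindent
\textbf{Gaussian Integral:}
If $Q$ is a quadratic polynomial on $\mathbb{R}^d$ with Hessian $-V$, where $V$ is positive definite, then completing the square gives
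\begin{align}
\label{gauss}
\int_{\mathbb{R}^d}e^{Q(u)}\,du=(2\pi)^{d/2}(\det V)^{-1/2}\,e^{\max Q}.
\end{align}
We also use Hadamard's inequality, $\det V\le\prod_jV_{jj}$.

\section{Problem Formulation and Contribution}

\textbf{The Estimator and Its Error:}
Let $x_1,\dots,x_m$ be independent samples from $p$, and $y_1,\dots,y_m$ from $q$. With $\sigma$ the logistic function, the discriminator $f^m$ maximizes
\begin{align}
\label{objective}
\frac1m\sum_i\log\sigma(f(x_i))+\frac1m\sum_i\log\big(1-\sigma(f(y_i))\big)
\end{align}
over a hypothesis space in $B_R$, and is assumed to be bounded by $M$. We use only that $f^m$ belongs to
\[
\F=\{f\in B_R:\ \|f\|_\infty\le M\}.
\]
The error to be controlled, called the deviation-from-mean error in \cite{ggw}, is $D(f^m)$, where
\[
D(f)=KL_m(f)-KL(f),\qquad KL_m(f)=\frac1m\sum_if(x_i),\qquad KL(f)=E_pf .
\]

\noindent
\textbf{The Bound to Be Proved:}
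Theorem 2 of \cite{ggw} states that, for $h>n$ and a constant $C_s$,
\begin{align}
\label{target}
\Prob\big(|D(f^m)|\le\epsilon\big)\ge1-2\exp\Bigg[\bigg(\frac{4RC_s\sqrt{S_K\|L_s\|}}{\epsilon}\bigg)^{\frac{2n}{h}}-\frac{m\epsilon^2}{4M^2}\Bigg].
\end{align}
The proof there applies the bound $M$ throughout $B_R$, and justifies it by $\|f\|_\infty\le\sqrt{S_K}\|f\|_{\HK}$. The statement can also be read as assuming the bound for $f^m$ alone. We cover both readings.

\medskip\noindent
\textbf{Overview of Contributions:}
Lemma \ref{mixture} bounds $D$ uniformly over functions expanded in a given sequence of features (Section \ref{bounding}). Taking an orthonormal basis as features proves eq.(\ref{target}) under the first reading, for every value of $C_s$. Taking the trigonometric features of Section \ref{expanding} proves it under the second. Section \ref{constant} comments on $C_s$ and is not part of the proof.

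\section{Expanding $f$ in Decaying Features}
\label{expanding}

This section is the only place where smoothness is used, and it is needed only for the second reading. Fix a cube whose interior contains $\X$. List the real trigonometric system of the cube (the constant, cosines and sines) as $e_1,e_2,\dots$ by increasing length of the frequency vector. Then $|e_j|\le1$, and the frequency of $e_j$ grows like $j^{1/n}$.

\begin{lemma}
\label{features}
Let $h>n$ and $\psi_j=j^{-h/(2n)}e_j$. There is a constant $A$ such that every $f\in\HK$ can be written on $\X$ as $f=\sum_ja_j\psi_j$ with $\|a\|_{\ell^2}\le A\|f\|_{\HK}$.
\end{lemma}

\begin{proof}
Multiply a smooth extension of $K$ by a cutoff that equals $1$ on $\X\times\X$ and is supported inside the product of the two cubes. The result is smooth and periodic, so on $\X\times\X$ we have $K(x,t)=\sum_{j,l}c_{jl}e_j(x)e_l(t)$, with $c_{jl}$ decaying faster than any power of $jl$. The matrix $T_{jl}=(jl)^{h/(2n)}c_{jl}$ has square summable entries and is thus bounded on $\ell^2$. Since $h>n$, the vector $\psi(x)=(\psi_j(x))_j$ lies in $\ell^2$, and $K(x,t)=\langle\psi(x),T\psi(t)\rangle$. For finitely many points $t_i\in\X$ and reals $\alpha_i$, the reproducing property gives
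\[
\Big|\sum_i\alpha_if(t_i)\Big|^2\le\|f\|_{\HK}^2\sum_{i,k}\alpha_i\alpha_kK(t_i,t_k)\le\|f\|_{\HK}^2\,\|T\|\,\Big\|\sum_i\alpha_i\psi(t_i)\Big\|_{\ell^2}^2 .
\]
Hence $\psi(x)\mapsto f(x)$ extends to a linear functional on $\ell^2$ of norm at most $\|T\|^{1/2}\|f\|_{\HK}$. Take $a$ to be its representing vector.
\end{proof}

From now on, $A$ denotes the least such constant. It depends only on $K$, $\X$ and $h$.

\section{Bounding the Error Probability by Gaussian Averaging}
\label{bounding}

We first prove a uniform bound for arbitrary features in Lemma \ref{mixture}. Theorem \ref{main} then follows by substitution.

\begin{lemma}
\label{mixture}
Let $\psi_1,\psi_2,\dots$ be measurable functions with $\sup_x\sum_j\psi_j(x)^2<\infty$. Let $r,M,\epsilon>0$ and $\tau=r^2/M^2$. Suppose that
\[
\frac12\sum_j\ln\big(1+\tau E_\nu\psi_j^2\big)\le\Gamma
\]
for every probability measure $\nu$ on $\X$. Then, outside an event of probability at most $\exp(\Gamma-\frac{m\epsilon^2}{4M^2})$, every $f=\sum_ja_j\psi_j$ with $\|a\|_{\ell^2}\le r$ and $\|f\|_\infty\le M$ satisfies $|D(f)|\le\epsilon$.
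\end{lemma}

\begin{proof}
\emph{One function.} For all real $z$,
\begin{align}
\label{scalar}
e^{z-z^2/6}\le1+z+z^2/3 .
\end{align}
Indeed, $\ln(1+z+z^2/3)-z+z^2/6$ vanishes at $0$, and its derivative $z^3/(9+9z+3z^2)$ has the sign of $z$. Let $\nu=\frac1{3m}\sum_i\delta_{x_i}+\frac23p$, and for a bounded function $g$ put
\[
W(g)=m\Big(D(g)-\tfrac12E_\nu g^2\Big)=\sum_i\Big(g(x_i)-\tfrac16g(x_i)^2-E_p\big[g+\tfrac13g^2\big]\Big).
\]
By eq.(\ref{scalar}), $E_pe^{g-g^2/6}\le1+E_p[g+g^2/3]\le e^{E_p[g+g^2/3]}$. Independence gives $Ee^{W(g)}\le1$ for each fixed $g$.

\emph{Averaging.} For $u\in\mathbb{R}^d$ let $g_u=\sum_{j\le d}u_j\psi_j$. Let $Y_d$ be the average of $e^{W(g_u)}$ over $u\sim\mathcal{N}(0,\frac{\tau}{m}I)$, so that $EY_d\le1$ by Fubini. The quadratic $Q(u)=W(g_u)-\frac{m}{2\tau}|u|^2$ has Hessian $-\frac m\tau(I+\tau G)$, where $G$ is the Gram matrix $G_{jl}=E_\nu\psi_j\psi_l$. By eq.(\ref{gauss}) and Hadamard's inequality,
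\begin{align}
\label{peak}
Y_d=\det(I+\tau G)^{-1/2}\,e^{\max Q}\ge e^{\max Q-\Gamma}.
\end{align}

\emph{All functions.} Suppose that some $f$ as in the statement has $|D(f)|>\epsilon$. Changing its sign if necessary, we have $D(f)>\epsilon$. Evaluate $Q$ at $u=\lambda(a_1,\dots,a_d)$ with $\lambda=\epsilon/(2M^2)$. As $d\to\infty$, $g_u\to\lambda f$ pointwise and boundedly, so eq.(\ref{peak}) gives
\[
\liminf_d\,\ln Y_d\ \ge\ m\Big(\lambda\epsilon-\frac{\lambda^2M^2}{2}-\frac{\lambda^2r^2}{2\tau}\Big)-\Gamma=\frac{m\epsilon^2}{4M^2}-\Gamma .
\]
Fatou's lemma gives $E[\liminf_dY_d]\le1$, and Markov's inequality completes the proof.
\end{proof}

The function $f$ enters only after the expectation bound is established, so it may depend on the samples in any way.

\begin{theorem}
\label{main}
For every $h>n$, eq.(\ref{target}) holds with a constant $C_s$ independent of $p,q,m,R,M$ and $\epsilon$. More precisely, let $f^m\in\F$ be any discriminator chosen from the samples.
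\begin{enumerate}
\item[(a)] If all of $B_R$ is bounded by $M$, then eq.(\ref{target}) holds for every $C_s\ge0$, because
\[
\Prob\big(|D(f^m)|>\epsilon\big)\le\sqrt e\,\exp\Big[-\frac{m\epsilon^2}{4M^2}\Big].
\]
\item[(b)] For arbitrary $M$, with $\kappa=\frac12\int_0^\infty\ln(1+v^{-h/n})\,dv<\infty$,
\[
\Prob\big(|D(f^m)|>\epsilon\big)\le\exp\Big[\kappa\Big(\frac{2AR}{\epsilon}\Big)^{\frac{2n}{h}}-\frac{m\epsilon^2}{4M^2}\Big].
\]
This gives eq.(\ref{target}) for every $C_s\ge\kappa^{h/(2n)}A\big/\big(2\sqrt{S_K\|L_s\|}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{mixture} with $r=R$ to an orthonormal basis of $\HK$, padded with zeros if it is finite. By eq.(\ref{rkhs}), $\tau\sum_j\psi_j^2\le R^2S_K/M^2\le1$. Since $\ln(1+z)\le z$, we can take $\Gamma=\frac12$. Finally, $\sqrt e<2$.

(b) Since $|D(f^m)|\le2M$, we may assume $\epsilon<2M$. Apply Lemma \ref{mixture} with $r=AR$ to the features of Lemma \ref{features}. They satisfy $\psi_j^2\le j^{-h/n}$, and
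\[
\frac12\sum_{j\ge1}\ln(1+\tau j^{-h/n})\le\frac12\int_0^\infty\ln(1+\tau v^{-h/n})\,dv=\kappa\Big(\frac{AR}{M}\Big)^{\frac{2n}{h}}\le\kappa\Big(\frac{2AR}{\epsilon}\Big)^{\frac{2n}{h}}.
\]
The integral converges because $h>n$. Take the right side as $\Gamma$.
\end{proof}

\section{Interpreting the Constant}
\label{constant}

The value of $C_s$ is left unspecified in \cite{ggw}. In part (a) it is irrelevant. In part (b) it depends on the kernel, and the two remarks below describe that dependence and show that it cannot be removed.

\begin{remark}
\normalfont
Since the frequency of $e_j$ grows like $j^{1/n}$, the smallest possible $\|a\|_{\ell^2}$ in Lemma \ref{features} is an equivalent norm on the Sobolev space $H^{h/2}(\X)$. Thus $A$ is the norm of the inclusion $\HK\hookrightarrow H^{h/2}$. The factor $\sqrt{\|L_s\|}$ enters the covering argument as an estimate for this inclusion \cite{cs,ggw}. Given any such estimate $A\le c\sqrt{\|L_s\|}$, part (b) yields eq.(\ref{target}) with $C_s=c\,\kappa^{h/(2n)}/2$ and with $S_K$ replaced by $1$. For $S_K\ge1$ this is at least as strong as eq.(\ref{target}) with the same $C_s$.
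\end{remark}

\begin{remark}
\normalfont
If the hypothesis space is $\F$ and $M$ need not bound all of $B_R$, then no single $C_s$ works for all kernels. Let $\X=[0,1]$ and $N=10^4$. Take smooth functions $b_1,\dots,b_N$ with values in $[0,1]$ and disjoint supports, with $b_j=1$ on intervals $I_j\subset\X$ of equal length. Let $p=q$ be uniform on $\bigcup_jI_j$, and set
\[
K(x,t)=64M^2\sum_jb_j(x)b_j(t),\qquad R=1,\qquad m=32,\qquad\epsilon=M/2 .
\]
Then $\F$ consists of the functions $M\sum_ja_jb_j$ with $\sum_ja_j^2\le64$ and $|a_j|\le1$. With probability at least $1-\binom{64}{2}/N>3/4$, the $64$ sample points fall in distinct intervals. In that case the maximizer of eq.(\ref{objective}) has $a_j=1$ on the intervals containing an $x_i$ and $a_j=-1$ on those containing a $y_i$. The norm constraint forces the other coefficients to vanish, so $D(f^m)=M>\epsilon$. On the other hand, eq.(\ref{target}) bounds the probability of this by $2\exp[(64C_s\sqrt{\|L_s\|})^{2/h}-2]$. As $\|L_s\|$ is proportional to $M^2$, for fixed $C_s$ this bound tends to $2e^{-2}<3/4$ when $M\to0$.
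\end{remark}

\section{Conclusions \& Discussion}

The error bound of \cite{ggw} follows from averaging eq.(\ref{scalar}) over Gaussian discriminators. The constant $4M^2$ comes from two equal costs, one for the size of the discriminator and one for its norm. The exponent $2n/h$ comes from a change of variable in a one-dimensional integral.

Like the theorem it reproves, our result concerns the deviation-from-mean error for a fixed kernel. If the kernel is learned, the result applies conditionally when the kernel is trained on an independent sample. Learning it from the same sample would require a further bound that is uniform over the family of kernels.

\begin{thebibliography}{99}

\bibitem{aps}
Yasin Abbasi-Yadkori, D\'avid P\'al, and Csaba Szepesv\'ari.
\newblock Improved algorithms for linear stochastic bandits.
\newblock In {\em Advances in Neural Information Processing Systems}, 2011.

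\bibitem{aronszajn}
Nachman Aronszajn.
\newblock Theory of reproducing kernels.
\newblock {\em Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem{bbm}
Peter Bartlett, Olivier Bousquet, and Shahar Mendelson.
\newblock Local Rademacher complexities.
\newblock {\em Annals of Statistics}, 33:1497--1537, 2005.

\bibitem{bm}
Peter Bartlett and Shahar Mendelson.
\newblock Rademacher and Gaussian complexities: Risk bounds and structural results.
\newblock {\em Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem{cg}
Olivier Catoni and Ilaria Giulini.
\newblock Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector.
\newblock arXiv:1802.04308, 2018.

\bibitem{cr}
Ben Chugg and Aaditya Ramdas.
\newblock A variational approach to dimension-free self-normalized concentration.
\newblock {\em Transactions on Machine Learning Research}. arXiv:2508.06483, version of September 2026.

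\bibitem{cs}
Felipe Cucker and Steve Smale.
\newblock On the mathematical foundations of learning.
\newblock {\em Bulletin of the American Mathematical Society}, 39:1--49, 2002.

\bibitem{dkl}
Victor de la Pe\~na, Michael Klass, and Tze Leung Lai.
\newblock Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws.
\newblock {\em Annals of Probability}, 32:1902--1933, 2004.

\bibitem{delyon}
Bernard Delyon.
\newblock Exponential inequalities for sums of weakly dependent variables.
\newblock {\em Electronic Journal of Probability}, 14:752--779, 2009.

\bibitem{ggw}
Sandesh Ghimire, Prashnna K. Gyawali, and Linwei Wang.
\newblock Analysis of discriminator in RKHS function space for Kullback-Leibler divergence estimation.
\newblock arXiv:2002.11187, 2020.

\bibitem{gmd}
Sandesh Ghimire, Aria Masoomi, and Jennifer Dy.
\newblock Reliable estimation of KL divergence using a discriminator in reproducing kernel Hilbert space.
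\newblock arXiv:2109.14688, 2021.

\bibitem{gretton}
Arthur Gretton, Karsten Borgwardt, Malte Rasch, Bernhard Sch\"olkopf, and Alexander Smola.
\newblock A kernel two-sample test.
\newblock {\em Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem{pinelis}
Iosif Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Annals of Probability}, 22:1679--1706, 1994.

\bibitem{rs}
Alexander Rakhlin and Karthik Sridharan.
\newblock On equivalence of martingale tail bounds and deterministic regret inequalities.
\newblock arXiv:1510.03925, 2015.

\bibitem{robbins}
Herbert Robbins and David Siegmund.
\newblock Boundary crossing probabilities for the Wiener process and sample sums.
\newblock {\em Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem{skf}
Matthias Seeger, Sham Kakade, and Dean Foster.
\newblock Information consistency of nonparametric Gaussian process methods.
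\newblock {\em IEEE Transactions on Information Theory}, 54:2376--2382, 2008.

\bibitem{skks}
Niranjan Srinivas, Andreas Krause, Sham Kakade, and Matthias Seeger.
\newblock Gaussian process optimization in the bandit setting: No regret and experimental design.
\newblock In {\em International Conference on Machine Learning}, 2010.

\end{thebibliography}

\end{document}
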